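# The optimal trade-off between threshold accuracy and cost in rare event estimation with a nonconvex limit state function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-based Markov chain importance sampling estimates a Gaussian failure probability $p=\mathbb P(g(Z)\le 0)$ by sampling a smoothed version of the optimal density. When the Hessian of $g$ is only bounded below by $-G$, the smoothing that guarantees log-concavity blurs the failure threshold by about $G\log(1/p)$. We ask how much of this blur an arbitrary algorithm can remove with a given budget. We show that, in high dimension, estimating $p$ up to a shift $\mu$ of the threshold takes
$$\exp\Big[\big(\sqrt{\log(1/p)}-\sqrt{\mu/G}\big)_+^2+o(\log(1/p))\Big]$$
calls of $g$ in the worst case. The lower bound covers all adaptive algorithms, including those that use gradients. The upper bound is attained by a new importance sampling scheme, which uses only values of $g$ and whose number of calls does not depend on the dimension. We deduce the minimax error for extreme quantiles, with its leading constant. Under a growth condition on the distribution of $g(Z)$, we also find the exact curvature at which the cost of estimating $p$ itself changes from a power of $\log(1/p)$ to a power of $1/p$.

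## 1 Introduction

Let $Z$ have the standard normal distribution $\rho=N(0,I)$ on $\mathbb R^d$, and let $g:\mathbb R^d\to\mathbb R$ be a limit state function (LSF), available as a black box. We write
$$A=\{g\le 0\},\qquad p(t)=\mathbb P(g(Z)\le t),\qquad p=p(0).$$
The goal is to estimate $p$ with few calls of $g$. For $K,G>0$, let $\mathcal G(K,G)$ be the class of $K$-Lipschitz functions $g$ such that $g+G\|\cdot\|^2/2$ is convex. It contains every $K$-Lipschitz function with a $G$-Lipschitz gradient, and the corresponding failure sets can have many connected components. Throughout, $\Phi$ is the standard normal distribution function, $x_+=\max(x,0)$, and $C$ is an absolute constant that may change from line to line.

### 1.1 Smoothed optimal density and curvature

Markov chain importance sampling (MCIS) [BLT13] builds its auxiliary distribution from a Markov chain aimed at the zero-variance density $\rho^*=\mathbf 1_A\rho/p$. Gradient-based chains target a smoothed density instead. We take it to be
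$$\rho^*_\sigma\propto F_\sigma\rho,\qquad F_\sigma=e^{-g_+/\sigma}.$$
The usual logistic function $(1+e^{g/\sigma})^{-1}$ lies between $F_\sigma/2$ and $F_\sigma$.

Beh, Morio, Simatos and Weissmann [BMSW25] identified a trade-off in the choice of $\sigma$. Their bound on the importance sampling error (Theorem 3.1 there) favours a small $\sigma$, and contains the probability of a layer of values of $g$ just above $0$. Their sampling guarantee (Proposition 3.5 there) needs a strongly log-concave target, which for a general LSF in $\mathcal G(K,G)$ means $\sigma>G$. For such $\sigma$, the function $F_\sigma$ stays above $p$ up to the level $g=G\log(1/p)$. The smoothed density may therefore fail to separate the failure set from a layer of that width.

This raises two questions. Is the width $G\log(1/p)$ a feature of the method or of the problem? And how far can it be reduced with a budget that is larger than polylogarithmic, but smaller than the cost $1/p$ of crude Monte Carlo?

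### 1.2 Accuracy and cost of an estimator

An algorithm knows $d$, $K$ and $G$. It may be randomized and adaptive. A call at a point of its choice returns the value of $g$ and its gradient, or a subgradient where $g$ is not differentiable. We fix the smallest probability of interest,
$$p_0=e^{-\beta^2/2},\qquad \beta>0.$$

**Definition 1.1.** Let $\mu\ge0$ and $\delta\in(0,1)$. An algorithm is *accurate with margin $\mu$* if, for every $g\in\mathcal G(K,G)$, its output satisfies with probability at least $3/4$
$$\hat p\le(1+\delta)\,p(\mu),\qquad\text{and also}\quad \hat p\ge(1-\delta)\,p\quad\text{if } p\ge p_0 .$$
We denote by $n(p_0,\mu)$ the least $n$ such that some algorithm making at most $n$ calls is accurate with margin $\mu$.

Thus the estimator must not miss the failure probability, but it may count inputs that come within $\mu$ of failure.

### 1.3 Literature overview

For a Lipschitz LSF on a cube, Bernard, Cohen, Guyader and Malrieu [BCGM22] obtain deterministic enclosures of $p$ at an optimal rate, which deteriorates with $d$. For convex sets containing the unit ball, Cousins and Vempala [CV18] compute the Gaussian measure with a number of membership calls polynomial in $d$. Li, Reimann, Schorlepp and Stadler [LRSS26] and Wang, Katsevich and Tong [WKT26] prove relative error bounds for importance sampling, the latter in high dimension. They start from a known, nondegenerate design point near which the failure probability concentrates. The risk of underestimation when a black-box method overlooks part of $A$ is discussed in [AHK+20].

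The closest complexity result is due to Vence-Nogueira [VN26]. It states that sampling from a density proportional to $e^f\rho$, with $f$ only $L$-Lipschitz, takes $\Theta(Le^{L^2/8})$ evaluations in the worst case over all dimensions. For $\rho_\sigma^*$ one has $L=K/\sigma$, so this cost is exponential in $K^2$. The bounds below are polynomial in $K/G$, and their exponent is governed by the curvature. Our lower bounds hide the failure set in an unknown direction. This is a classical device [NY83], also used in [VN26].

### 1.4 Contribution and organization of the work

Section 2 introduces an MCIS scheme that normalizes the smoothed density locally, around a random centre. This keeps the sampling problems log-concave for smoothing parameters far below $G$. The main new step is Proposition 2.2, which shows that one of the resulting auxiliary distributions captures enough probability.

In Section 3 we bound the cost of the scheme (Theorem 3.1) and give a matching lower bound (Theorem 3.2). Together they determine the exponent of $n(p_0,\mu)$ and the minimax error for extreme quantiles (Corollaries 3.3 and 3.4). To our knowledge, neither was known. We then show that sampling from $\rho_\sigma^*$ with $\sigma\ge G$ does not attain this exponent, and we treat estimation without a margin (Theorem 3.5). Section 4 concludes, and Section 5 contains the proofs.

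## 2 A localized MCIS scheme

The scheme depends on a radius $r\in[0,\beta]$. We set
$$R=\lceil\max(100,\beta,K/G)\rceil,\qquad \theta=1-R^{-2},\qquad N_0=\frac1{\Phi(r-\beta)},\qquad N=R^{22}N_0,$$
and use the grid of variances
$$\mathcal T=\{jR^{-10}:\ j\in\mathbb N,\ R^8\le j\le R^{10}\}\subset[R^{-2},1].$$
The powers of $R$ are not optimized. We write $\gamma_\tau(x,\cdot)=N(x,\tau I)$ and $\gamma_\tau f(x)=\mathbb E f(x+\sqrt\tau Z)$.

### 2.1 Step 1: sampling a local smoothed density

For $\tau\in\mathcal T$, let
$$\sigma_\tau=\frac{G\tau}{\theta},\qquad M_\tau=\gamma_\tau F_{\sigma_\tau},\qquad Q_\tau(x,\mathrm dy)=\frac{F_{\sigma_\tau}(y)\,\gamma_\tau(x,\mathrm dy)}{M_\tau(x)} .$$
Draw a centre $X\sim N(0,(1-\tau)I)$ and then $Y\sim Q_\tau(X,\cdot)$. The distribution $\nu_\tau$ of $Y$ is our auxiliary distribution. For $\tau=1$ it is the smoothed optimal density with $\sigma=G/\theta$. The kernel $Q_\tau$ is a restricted Gaussian oracle in the sense of [LST21].

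The next lemma implements this step. It combines known tools: the proximal sampler [LST21, CCSW22], the dimension-free rejection idea of [GLL22, FYC23], and thermodynamic integration.

**Lemma 2.1.** Let $L\ge1$, $\alpha\in(0,1]$ and $\varepsilon,\zeta\in(0,1/2)$. Let $U$ be $L$-Lipschitz, with $U+\|\cdot\|^2/2$ $\alpha$-strongly convex, and let $\pi_U\propto e^{-U}\rho$.

1. One can sample within total variation distance $\zeta$ of $\pi_U$ using $(2L\alpha^{-1}\log(2/\zeta))^C$ values of $U$.
2. One can estimate $\log\mathbb Ee^{-U(Z)}$ within $\varepsilon$, with probability at least $1-\zeta$, using $(2L/(\alpha\varepsilon))^C\log(2/\zeta)$ values of $U$. This remains true if each value is replaced by a fresh random estimate that is within $\omega$ of it with probability at least $1-\omega$, where $\omega=(\alpha\varepsilon/(2L))^C$.

Since $g_+\in\mathcal G(K,G)$, the function $U(\xi)=g_+(x+\sqrt\tau\xi)/\sigma_\tau$ satisfies the assumptions with $L=R^2$ and $\alpha=R^{-2}$. We can therefore sample $Q_\tau(x,\cdot)$ and estimate $\log M_\tau(x)$.

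### 2.2 Step 2: evaluating the auxiliary density

No parametric model is fitted. Gaussian conditioning gives
$$D_\tau(y):=\frac{\mathrm d\nu_\tau}{\mathrm d\rho}(y)=F_{\sigma_\tau}(y)\,\mathbb E e^{-U_y(Z)},\qquad U_y(\xi)=\log M_\tau\big((1-\tau)y+\sqrt{\tau(1-\tau)}\,\xi\big).\tag{1}$$
The function $\log M_\tau$ is $K/\sigma_\tau$-Lipschitz. Moreover, $\log M_\tau+\|\cdot\|^2/(2\tau)$ is convex, being the logarithm of a Laplace transform. Hence $U_y$ is $R^2$-Lipschitz and $U_y+\|\cdot\|^2/2$ is $\tau$-strongly convex. Lemma 2.1(2) applies to (1) with $L=R^2$ and $\alpha=R^{-2}$, and Step 1 supplies the approximate values of $U_y$.

### 2.3 Step 3: truncated importance sampling

We truncate the weights, as in [Ion08]. For $q>0$, define
$$m_\tau(q)=\int_{\{g\le\mu\}}\min\{D_\tau^{-1},Nq\}\,\mathrm d\nu_\tau=\int_{\{g\le\mu\}}\min\{1,NqD_\tau\}\,\mathrm d\rho .\tag{2}$$
This quantity is nondecreasing in $q$ and is at most $p(\mu)$. The scheme rests on the following lower bound.

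**Proposition 2.2.** Let $g\in\mathcal G(K,G)$ with $p\ge p_0$, and let $\mu\ge G(r^2/2+23\log R)$. Then $m_\tau(p)\ge p$ for some $\tau\in\mathcal T$.

The size of $\mu$ has a simple explanation. By isoperimetry, a Gaussian point $x$ lies within distance $r$ of $A$ with probability at least $1/N_0$. Minimizing the convex function $g_++G\|\cdot-x\|^2/2$ then leads to the level $Gr^2/2$. This argument finds points of $\{g\le\mu\}$, but it does not bound the probability they carry. Proposition 2.2 provides that bound.

**Algorithm 1 (localized MCIS).** Set $\varepsilon=\delta/8$, $J=\lceil R^{13}N/\varepsilon^2\rceil$ and $\mathcal Q=\{2^kp_0:\ k=0,1,\dots\}\cap(0,2)$.

1. For each $\tau\in\mathcal T$, draw $Y_{\tau,1},\dots,Y_{\tau,J}$ independently from $\nu_\tau$ by Step 1.
2. Compute $\hat D_{\tau,j}$ within a factor $e^{\pm\varepsilon}$ of $D_\tau(Y_{\tau,j})$ by Step 2.
3. Return
$$\hat p=\max_{\tau\in\mathcal T,\,q\in\mathcal Q}\Big(\frac1J\sum_{j=1}^J\mathbf 1\{g(Y_{\tau,j})\le\mu\}\min\{\hat D_{\tau,j}^{-1},Nq\}-2\varepsilon q\Big)_+ .$$

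Each draw and each density estimate uses $\zeta=1/(100J|\mathcal T|)$ in Lemma 2.1.

## 3 Trade-off between the margin and the number of calls

### 3.1 Influence of the margin on the cost

We begin with two non-asymptotic bounds.

**Theorem 3.1.** Let $0\le r\le\beta$ and $\mu\ge G(r^2/2+23\log R)$. In every dimension, Algorithm 1 is accurate with margin $\mu$. It uses no gradient, and the number of values of $g$ it uses is at most
$$\frac{(R/\delta)^C}{\Phi(r-\beta)} .$$

**Theorem 3.2.** Let $\beta\ge5$, $d\ge2$, $\mu=Gr^2/2$ with $r\ge0$, and $K\ge Gr$. If
$$b:=\frac{\beta-r-4\beta^{-1}\log\beta}{1+\beta^2/(2d)}>0,$$
then $n(p_0,\mu)\ge\frac12e^{b^2/2}$. This many calls are already needed to distinguish $p(\mu)=0$ from $p\ge p_0$ with probability $3/4$. The bound holds even for bounded $C^\infty$ functions with a $G$-Lipschitz gradient whose failure set is a ball or is empty.

The two bounds have the same exponent.

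**Corollary 3.3.** Fix $\delta\in(0,1)$ and let $p_0\to0$. The other parameters may vary, subject to
$$d/\beta^2\to\infty,\qquad \log(1+K/G)=o(\beta^2),\tag{3}$$
and $K\ge\sqrt{2G\mu}$. Then
$$\log n(p_0,\mu)=\Big(\sqrt{\log(1/p_0)}-\sqrt{\mu/G}\Big)_+^2+o(\log(1/p_0)).$$
If also $d\ge\beta^4$, $K/G\le\beta^{c}$ and $\mu\ge G\beta^2/c$ for a fixed $c$, the remainder is $O(\log\log(1/p_0))$.

This answers both questions of Section 1.1. The width $G\log(1/p_0)$ belongs to the problem, since any fixed fraction of it costs a power of $1/p_0$. A quarter of that width, for example, costs $p_0^{-1/4+o(1)}$ calls. Access to gradients does not change the exponent.

The result can also be stated without a margin, in terms of the quantile $t^*=\inf\{t:p(t)\ge p_0\}$.

**Corollary 3.4.** Fix $a\in(0,1)$, and let $p_0\to0$ with (3) and $K\ge G\beta$. With $p_0^{-a}$ calls, the smallest error within which $t^*$ can be estimated, with probability $3/4$ for every $g\in\mathcal G(K,G)$, is
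$$(1+o(1))\,\frac G2\,(1-\sqrt a)^2\log(1/p_0).$$

### 3.2 Comparison with the smoothed optimal density

Importance sampling from $\rho^*_\sigma$ with $\sigma\ge G$ does not attain the optimal exponent. Take $G=1$, $0<r<\beta$ and $s_0=\beta-r^2/\beta$, and let
$$g(x)=\tfrac12r^2+\tfrac12x_1(s_0-x_1)\qquad\text{for }0\le x_1\le\beta .$$
Extend $g$ by the constant $r^2/2$ for $x_1<0$, and by its tangent for $x_1>\beta$. Then $g\in\mathcal G(\beta,1)$, $p=\Phi(-\beta)$ and $\{g<r^2/2\}=\{x_1>s_0\}$.

For $\sigma\ge1$, the function $e^{r^2/(2\sigma)}F_\sigma$ equals $1$ on $\{x_1<0\}$ and is at most $e^{x_1(x_1-s_0)/2}$ on $\{x_1>s_0\}$. Therefore
$$\rho^*_\sigma(g<r^2/2)\le\frac{2}{\sqrt{2\pi}}\int_{s_0}^\infty e^{-s_0s/2}\,\mathrm ds\le\frac2{s_0}e^{-s_0^2/2}.$$
For a margin just below $r^2/2$, the estimate is thus zero with high probability unless there are at least about $e^{s_0^2/2}$ samples. Here $s_0=(\beta-r)(1+r/\beta)$ exceeds $\beta-r$. At $r=\beta/2$ the cost is at least $p^{-9/16+o(1)}$, against $p^{-1/4+o(1)}$ for Algorithm 1.

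### 3.3 Influence of the curvature on the relative error

To estimate $p$ itself cheaply, one needs some control of the layer above the threshold. Consider the growth condition
$$p\ge p_0,\qquad p(t)\le e^{\Lambda t}p\quad\text{for all }t\ge0.\tag{4}$$
Let $n_\Lambda(p_0)$ be the least number of calls that ensures $|\hat p-p|\le\delta p$ with probability $3/4$, for every $g\in\mathcal G(K,G)$ satisfying (4).

Under (4), importance sampling from $\rho^*_\sigma$ is efficient for $\sigma\le1/\Lambda$, whereas log-concavity is guaranteed for $\sigma\ge G$. These two ranges meet when $\Lambda G\le1$. The next theorem shows that this is the boundary for every algorithm.

**Theorem 3.5.** Let $\kappa=\Lambda G$.

1. If $\kappa\le1$, then $n_\Lambda(p_0)\le(R/\delta)^C$ in every dimension.
2. Fix $\kappa>1$ and $\delta\in(0,1)$, and let $p_0\to0$ with (3) and $K\ge G\beta$. Then
$$\big(1-\kappa^{-1/2}\big)^2-o(1)\le\frac{\log n_\Lambda(p_0)}{\log(1/p_0)}\le1-\kappa^{-1}+o(1).$$

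## 4 Concluding remarks

In high dimension, the negative curvature of the LSF determines how finely the failure threshold can be resolved. With $n\le1/p_0$ calls, the best margin is $G(\sqrt{\log(1/p_0)}-\sqrt{\log n})^2$, up to $o(G\log(1/p_0))$. Localization attains it with smoothing parameters between about $G/R^2$ and $G$.

Algorithm 1 is designed for the proof. Its polynomial overhead is large, and we make no claim about its practical performance. Theorem 3.5 locates the transition exactly, but the exact exponent for $\kappa>1$ remains open. So does the optimal cost when $d$ is of order $\log(1/p_0)$.

## 5 Proofs

We use three standard facts.

- **Concentration.** If $h$ is $L$-Lipschitz, then $0\le\log\mathbb Ee^{h(Z)}-\mathbb Eh(Z)\le L^2/2$ and $\mathbb P(|h(Z)-\mathbb Eh(Z)|>s)\le2e^{-s^2/(2L^2)}$.
- **Isoperimetry** [Bor75]. If $E^r$ is the union of the closed balls of radius $r$ centred in $E$, then $\rho(E^r)\ge\Phi(\Phi^{-1}(\rho(E))+r)$.
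- **Poincaré inequality** [BL76]. If $\pi\propto e^{-V}$ with $V$ $\alpha$-strongly convex, then $\alpha\operatorname{Var}_\pi(h)\le\int\|\nabla h\|^2\,\mathrm d\pi$ for every Lipschitz $h$.

After dividing $g$, $K$ and $\mu$ by $G$, we assume **$G=1$** in all proofs. In particular $K\le R$.

### 5.1 Proof of Lemma 2.1

*Part 1.* The proximal sampler with step $h\le1$ moves from $x$ to $y\sim N(x,hI)$. It then draws from the distribution proportional to $e^{-U}\gamma$, where $\gamma=N(y/(1+h),hI/(1+h))$. Under the Poincaré inequality with constant $\alpha$, each step divides the $\chi^2$-divergence to $\pi_U$ by at least $(1+\alpha h)^2$ [CCSW22, Theorem 4]. We start from $\rho$, whose divergence is at most $\mathbb Ee^{U(Z)}\,\mathbb Ee^{-U(Z)}\le e^{L^2}$. Hence $k=\lceil C(L^2+\log(1/\zeta))/(\alpha h)\rceil$ exact steps give total variation error at most $\zeta/2$.

To implement a step, draw $V_0,\dots,V_m$ independently from $\gamma$. Accept $V_i$, for $i\ge1$, with probability $\min\{1,e^{U(V_0)-U(V_i)-2}\}$. Return the first accepted point, or $V_0$ if there is none.

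Let $E=\{|U-\int U\,\mathrm d\gamma|\le1\}$. By concentration, $\gamma(E^c)\le v:=2e^{-1/(2hL^2)}$. Conditionally on all $V_i$ lying in $E$, the acceptance probabilities are proportional to $e^{-U(V_i)}$ and are at least $e^{-4}$. An accepted point then has the desired distribution conditioned on $E$. By the Cauchy–Schwarz and Jensen inequalities, the desired distribution gives $E^c$ mass at most $\sqrt v\,e^{hL^2}$. The error per step is thus at most
$$(m+1)v+(1-e^{-4})^m+\sqrt v\,e^{hL^2}.$$
This is below $\zeta/(2k)$ for $m=\lceil C\log(k/\zeta)\rceil$ and $1/h=C'L^2\log(2L/(\alpha\zeta))$, with $C'$ a large enough absolute constant.

*Part 2.* For $s\in[0,1]$, the function $sU$ satisfies the same assumptions as $U$. Let $u(s)=\int U\,\mathrm d\pi_{sU}$. Then
$$-\log\mathbb Ee^{-U(Z)}=\int_0^1u(s)\,\mathrm ds,\qquad 0\le-u'(s)=\operatorname{Var}_{\pi_{sU}}(U)\le L^2/\alpha .$$
Draw $s$ uniformly and $V\sim\pi_{sU}$. The variable $-U(V)$ has the required mean, and its variance is at most $2L^4/\alpha^2$. An average of $n_1=\lceil CL^4/(\alpha\varepsilon)^2\rceil$ copies has error at most $\varepsilon/2$ with probability at least $0.9$. Generate these copies by Part 1 with error $1/(100n_1)$, using at most $n_2$ values of $U$ in total.

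For approximate values, couple the exact and approximate runs through the same Gaussian and uniform variables. Errors of size $\omega$ change an acceptance probability by at most $2\omega$. So, except with probability $3n_2\omega$, the two runs visit the same points and their averages differ by at most $\omega$. If $\omega\le\min\{\varepsilon/2,1/(100n_2)\}$, a run succeeds with probability at least $3/4$. Take the median of $\lceil C\log(2/\zeta)\rceil$ independent runs. ∎

### 5.2 Proof of Proposition 2.2

We follow the kernels $Q_\tau$ along a single path of centres, in the spirit of stochastic localization [Eld13]. The path is a Brownian motion reweighted so that it ends near $A$. If the proposition failed, the mass that $Q_\tau$ gives to low values of $g$ would go from nearly $0$ to nearly $1$ without taking intermediate values. We show that it varies too slowly for this to happen.

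Set
$$z^2=22\log R,\qquad\eta=e^{-z^2/2}=R^{-11},\qquad H_\tau=\frac{r^2+z^2}{2\tau},\qquad t=\frac{r^2}2+z^2+2 .$$
Since $R\ge100$, we have $z\le R$, $N_0\le e^{R^2}$, $H_\tau\le R^4$ and $t+1\le\mu$. Also $t\le2R^2$, so $\theta t\ge r^2/2+z^2$, and
$$t/\sigma_\tau-H_\tau\ge z^2/(2\tau).\tag{5}$$

**Lemma 5.1.** There is a pair $(X,Y)$ such that $Y\sim\rho^*$, $\|X-Y\|\le r$ almost surely, and the distribution of $X$ is at most $N_0\rho$.

*Proof.* The function $\Psi(v)=\Phi(\Phi^{-1}(v)+r)$ vanishes at $0$. It is concave, because its derivative $e^{-r\Phi^{-1}(v)-r^2/2}$ is nonincreasing. Since $p\ge p_0\ge\Phi(-\beta)$, we have $\Psi(p)\ge1/N_0$. For every Borel set $E$, isoperimetry and concavity give
$$\rho(E^r)\ge\Psi(\rho(E\cap A))\ge\frac{\rho(E\cap A)}p\,\Psi(p)\ge\frac{\rho^*(E)}{N_0}.\tag{6}$$
Strassen's theorem [Str65, Theorem 11] concerns two probability measures $\pi,\pi'$ on Polish spaces and a closed relation between these spaces. It states that a coupling supported on the relation exists if, for every Borel set $E$, $\pi(E)$ is at most the $\pi'$-measure of the set of points related to $E$.

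Add an isolated point $\partial$ to $\mathbb R^d$, and take $\pi=N_0^{-1}\rho^*+(1-N_0^{-1})\delta_\partial$ and $\pi'=\rho$. Relate $\partial$ to every point, and relate $y$ to $x$ when $\|x-y\|\le r$. The hypothesis follows from (6). Conditioning the coupling on its first coordinate being different from $\partial$ gives $(Y,X)$. ∎

Let $W^0$ be a Brownian bridge on $[0,1]$, independent of $(X,Y)$, and define
$$W_s=sX+W^0_s,\qquad X_\tau=W_{1-\tau}.$$
If $X$ had distribution $\rho$, then $W$ would be a Brownian motion. Hence
$$\text{the distribution of }W\text{ is at most }N_0\text{ times Wiener measure.}\tag{7}$$

**Lemma 5.2.** Let $\tau\in\mathcal T$ and let $f\ge0$ satisfy $\int f\,\mathrm d\rho\le p$. With probability at least $1-2\eta$,
$$\gamma_\tau f(X_\tau)\le e^{H_\tau}\,\gamma_\tau\mathbf 1_A(X_\tau).$$

*Proof.* For $\tau=1$ we have $X_\tau=0$ and the claim is immediate, so let $\tau<1$. Put $E=\{\gamma_\tau f>e^{H_\tau}\gamma_\tau\mathbf 1_A\}$ and $X'=(1-\tau)Y+W^0_{1-\tau}$. The variable $X'$ is the position at time $1-\tau$ of a Brownian motion conditioned to end in $A$. Its density with respect to $N(0,(1-\tau)I)$ is therefore $\gamma_\tau\mathbf 1_A/p$, and
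$$\mathbb P(X'\in E)\le e^{-H_\tau}p^{-1}\int f\,\mathrm d\rho\le e^{-H_\tau}.$$
Given $(X,Y)$, the variables $X_\tau$ and $X'$ are Gaussian with covariance $\tau(1-\tau)I$. Their means differ by $w'$ standard deviations, where $w'\le w:=r\sqrt{(1-\tau)/\tau}$. The log-likelihood ratio, evaluated at $X_\tau$, has distribution $N(w'^2/2,w'^2)$. It exceeds $w^2/2+wz$ with probability at most $\eta$. Averaging over $(X,Y)$ gives
$$\mathbb P(X_\tau\in E)\le\eta+e^{w^2/2+wz-H_\tau}.$$
By the Cauchy–Schwarz inequality, $\tau(w+z)^2=(r\sqrt{1-\tau}+z\sqrt\tau)^2\le r^2+z^2$. So $H_\tau\ge(w+z)^2/2$, and the last term is at most $\eta$. ∎

Suppose now, for a contradiction, that $m_\tau(p)<p$ for every $\tau\in\mathcal T$. Split $\{g\le\mu\}$ into
$$S_\tau=\{g\le\mu,\ NpD_\tau\ge1\},\qquad S'_\tau=\{g\le\mu,\ NpD_\tau<1\}.$$
By (2), $m_\tau(p)=\rho(S_\tau)+Np\,\nu_\tau(S'_\tau)$. Hence
$$\rho(S_\tau)<p,\qquad\nu_\tau(S'_\tau)<1/N.\tag{8}$$
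Define
$$\psi=\min\{1,(t+1-g)_+\},\qquad a_\tau=\int\psi(y)\,Q_\tau(X_\tau,\mathrm dy).$$

**The values $a_\tau$ avoid $[1/4,3/4]$.** For each $\tau$, the following inequalities hold together with probability at least $1-5\eta$:
$$\gamma_\tau\mathbf 1_{S_\tau}(X_\tau)\le e^{H_\tau}\gamma_\tau\mathbf 1_A(X_\tau),\qquad p\le e^{H_\tau}\gamma_\tau\mathbf 1_A(X_\tau),\qquad Q_\tau(X_\tau,S'_\tau)\le\eta.\tag{9}$$
The first two follow from Lemma 5.2 with $f=\mathbf 1_{S_\tau}$ and $f\equiv p$. The third follows from Markov's inequality, since (7) and (8) give $\mathbb EQ_\tau(X_\tau,S'_\tau)\le N_0/N=\eta^2$.

We have $M_\tau\ge\gamma_\tau\mathbf 1_A$, and $F_{\sigma_\tau}\le e^{-t/\sigma_\tau}$ on $\{g>t\}$. Thus (5) and (9) imply
$$Q_\tau(X_\tau,S_\tau\cap\{g>t\})\le e^{H_\tau-t/\sigma_\tau}\le\eta .$$
The layer $\{t<g\le t+1\}$ therefore has mass at most $2\eta$ under $Q_\tau(X_\tau,\cdot)$. Both $\nabla\psi$ and $\psi(1-\psi)$ vanish almost everywhere outside this layer, and $\|\nabla\psi\|\le R$. The potential of $Q_\tau(X_\tau,\cdot)$ is strongly convex with constant $(1-\theta)/\tau\ge R^{-2}$. The Poincaré inequality for this measure gives
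$$a_\tau(1-a_\tau)=\operatorname{Var}(\psi)+\int\psi(1-\psi)\,\mathrm dQ_\tau(X_\tau,\cdot)\le2\eta(R^4+1)<\tfrac3{16}.$$
So $a_\tau\notin[1/4,3/4]$ whenever (9) holds.

**The two endpoints.** At $\tau=1$, the function $D_1=F_{\sigma_1}/M_1(0)$ attains its maximum at every point of $A$. If $S_1$ were nonempty it would contain $A$, contrary to (8). Hence $a_1\le\nu_1(S'_1)<1/4$.

At $\tau=R^{-2}$, we use (5), the second inequality of (9), and $p\ge e^{-R^2/2}$:
$$1-a_\tau\le Q_\tau(X_\tau,\{g>t\})\le p^{-1}e^{H_\tau-t/\sigma_\tau}\le e^{-(z^2-1)R^2/2}<\tfrac14 .$$

**Consecutive values are close.** Let $\Delta=R^{-10}$, and let $\tau$ and $\tau'=\tau-\Delta$ belong to $\mathcal T$. For $i\in\{0,1\}$, set
$$f_i=\Big(\frac{1+\psi}2\Big)^i,\qquad M^i_\tau=\gamma_\tau(F_{\sigma_\tau}f_i),\qquad\widetilde M^i=\gamma_\tau(F_{\sigma_{\tau'}}f_i)=\gamma_\Delta M^i_{\tau'} .$$
Then $M^1_\tau(X_\tau)/M^0_\tau(X_\tau)=(1+a_\tau)/2$.

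We first change the smoothing parameter. Since $f_i\le1$ and $F_{\sigma_{\tau'}}=F_{\sigma_\tau}^{\tau/\tau'}$, Jensen's inequality gives $(M^i_\tau)^{\tau/\tau'}\le\widetilde M^i\le M^i_\tau$. Since $f_i=1$ on $A$, (9) gives $M^i_\tau(X_\tau)\ge pe^{-H_\tau}\ge e^{-2R^4}$. As $\tau/\tau'-1\le R^{-8}$, we obtain
$$|\log\widetilde M^i(X_\tau)-\log M^i_\tau(X_\tau)|\le2R^{-4}.\tag{10}$$

We next move the centre. The function $\log(F_{\sigma_{\tau'}}f_i)$ is Lipschitz with constant $(R^2+1)K\le2R^3$, and so is $\log M^i_{\tau'}$. Under Wiener measure and given $X_\tau$, the variable $\log M^i_{\tau'}(X_{\tau'})$ is thus a $2R^{-2}$-Lipschitz function of a standard Gaussian vector. Its exponential has conditional mean $\widetilde M^i(X_\tau)$. By concentration,
$$|\log M^i_{\tau'}(X_{\tau'})-\log\widetilde M^i(X_\tau)|\le4R^{-1}+2R^{-4},\tag{11}$$
except on a set of Wiener measure at most $2e^{-2R^2}$. By (7), this set has probability at most $2e^{-R^2}\le\eta$.

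Combining (10) and (11) for $i=0,1$ yields
$$|\log(1+a_{\tau'})-\log(1+a_\tau)|\le10/R<\log(7/5).\tag{12}$$

**Conclusion.** The probability that (9) or (11) fails somewhere on the grid is at most $7\eta|\mathcal T|\le7/R<1$. Choose an outcome on which they all hold. As $\tau$ decreases, $a_\tau$ starts below $1/4$, ends above $3/4$, and never lies in $[1/4,3/4]$. At some step, $1+a_\tau$ is therefore multiplied by more than $7/5$. This contradicts (12). ∎

### 5.3 Proof of Theorem 3.1

Except with probability $1/50$, the draws of Algorithm 1 coincide, under a suitable coupling, with exact independent draws, and all density estimates are accurate.

Let $\bar m_\tau(q)$ be the empirical mean computed with exact draws and exact densities. Its summands lie in $[0,Nq]$ and have mean $m_\tau(q)$. Its variance is thus at most $Nq\,m_\tau(q)/J\le N(m_\tau(q)+q)^2/(4J)$. There are at most $R^{12}$ pairs $(\tau,q)$. By Chebyshev's inequality, with probability at least $1-1/(4R)$,
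$$|\bar m_\tau(q)-m_\tau(q)|\le\varepsilon(m_\tau(q)+q)\qquad\text{for all }\tau,q .$$
The estimated densities change each empirical mean by a factor between $e^{-\varepsilon}$ and $e^{\varepsilon}$. Since $m_\tau(q)\le p(\mu)$ and $e^\varepsilon\le2$, we get
$$\hat p\le e^\varepsilon(1+\varepsilon)p(\mu)\le(1+\delta)p(\mu).$$
If $p\ge p_0$, choose $q\in\mathcal Q\cap[p,2p)$. Proposition 2.2 gives a $\tau$ with $m_\tau(q)\ge p$, so
$$\hat p\ge e^{-\varepsilon}(1-3\varepsilon)p-4\varepsilon p\ge(1-\delta)p .$$

The algorithm makes $J|\mathcal T|\le CR^{45}N_0/\delta^2$ draws, and $\log(1/\zeta)\le C(R^2+\log(1/\delta))$. By Lemma 2.1 and Sections 2.1 and 2.2, each draw and each density estimate costs at most $(R/\delta)^C$ values of $g$. ∎

### 5.4 Proof of Theorem 3.2

Let $r'=r+1/\beta$. The function
$$\varphi_0(s)=\int_0^{s_+}\min(v,K)\,\mathrm dv\tag{13}$$
satisfies $\varphi_0(r')>\varphi_0(r)=\mu$. Convolve it with a smooth probability density supported in a short interval to the right of $0$. This gives a $C^\infty$ function $\varphi$ that vanishes on $(-\infty,0]$ and satisfies $0\le\varphi'(s)\le\min(s_+,K)$, $0\le\varphi''\le1$ and $c:=\varphi(r')>\mu$. For a unit vector $u$, set
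$$w_u(x)=\langle u,x\rangle-\frac b2\Big(1+\frac{\|x\|^2}d\Big),\qquad g_u=c-\varphi(w_u).\tag{14}$$

*Regularity.* A direct computation gives $\|\nabla w_u\|^2=1-(2b/d)(w_u+b/2)$. On $\{w_u\ge0\}$ we thus have $\|\nabla w_u\|\le1$ and $w_u\le d/(2b)$. Hence $g_u$ is bounded and $K$-Lipschitz, and
$$\operatorname{Hess}(g_u)=-\varphi''(w_u)\nabla w_u\nabla w_u^\top+\frac bd\varphi'(w_u)I$$
lies between $-I$ and $I$. Its failure set is the ball $\{w_u\ge r'\}$.

*Failure probability.* Take $u$ to be the first basis vector, and let $s=\beta-3\beta^{-1}\log\beta$. Consider the event that $Z_1\in[s,s+1/\beta]$ and $\sum_{i\ge2}Z_i^2\le d$. On this event $0\le Z_1\le\beta$, so
$$w_u(Z)\ge s-b\Big(1+\frac{\beta^2}{2d}\Big)=r+\frac{\log\beta}\beta\ge r'.$$
The median of a chi-squared variable is below its mean. For $\beta\ge5$, it follows that
$$p\ge\frac{e^{-(s+1/\beta)^2/2}}{2\beta\sqrt{2\pi}}\ge\frac{\beta^2e^{-3/2}}{2\sqrt{2\pi}}\,p_0\ge p_0 .$$

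*Indistinguishability.* Let $u$ be uniform on the unit sphere. If $w_u(x)>0$, then $\langle u,x\rangle>b\|x\|/\sqrt d$. For a fixed unit vector $v$ and $h\ge0$, one has $\mathbb P(\langle u,v\rangle>h)\le e^{-dh^2/2}$ [Bal97, Lemma 2.2]. Hence
$$\mathbb P(w_u(x)>0)\le e^{-b^2/2}\qquad\text{for every }x\in\mathbb R^d.\tag{15}$$
Run an algorithm with at most $n$ calls on the constant LSF $c$, for which $p(\mu)=0$. Its query points are independent of $u$. By (15), they all satisfy $w_u\le0$, except with probability $ne^{-b^2/2}$. In that case the run on $g_u$ with the same randomness receives the same answers. A test that is correct with probability $3/4$ on every input therefore requires $ne^{-b^2/2}\ge1/2$. An accurate estimator gives such a test, by checking whether $\hat p>0$. ∎

### 5.5 Proofs of Corollaries 3.3 and 3.4

*Corollary 3.3.* Put $r=\sqrt{2\mu}$, so that the claimed main term is $(\beta-r)_+^2/2$. In Theorem 3.2 we have $b_+\ge\beta-r-4\beta^{-1}\log\beta-\beta^3/(2d)$. Together with $n(p_0,\mu)\ge1$, this gives
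$$\log n(p_0,\mu)\ge\tfrac12(\beta-r)_+^2-4\log\beta-\beta^4/(2d)-\log2 .$$
If $r^2\ge46\log R$, apply Theorem 3.1 with radius $\min\{\beta,\sqrt{r^2-46\log R}\}$. Since $1/\Phi(-x)\le C(1+x)e^{x^2/2}$ for $x\ge0$, we get
$$\log n(p_0,\mu)\le\tfrac12(\beta-r)_+^2+\beta\min\Big\{\sqrt{46\log R},\frac{46\log R}r\Big\}+C\log(R/\delta).$$
By (3), $\log R=o(\beta^2)$, and both claims follow in this case.

If $r^2<46\log R$, then $r=o(\beta)$, so only the first claim is concerned. The crude Monte Carlo estimate with $C/(\delta^2p_0)$ samples, reduced by $\delta p_0/4$, is accurate by Chebyshev's inequality. This gives the required upper bound. ∎

*Corollary 3.4.* Fix a small $\varepsilon>0$. For the lower bound, take $r=(1-\sqrt a-\varepsilon)\beta$ in Theorem 3.2. The constant LSF has $t^*>\mu$, whereas each $g_u$ has $t^*\le0$. An estimate within $\mu/2$ distinguishes them. For small $p_0$, it therefore needs more than $p_0^{-a}$ calls.

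For the upper bound, take $r=(1-\sqrt a+\varepsilon)\beta$, $\mu=r^2/2+23\log R$ and $\delta=1/(8R)$. By isoperimetry, $t^*$ is within $K\beta\le R^2$ of a median of $g(Z)$. The same holds for one sampled value $g(Z)$, with probability at least $1-p_0$. In that case one of the thresholds $t_j=g(Z)+j$, $|j|\le2R^2+1$, lies in $[t^*,t^*+1]$.

Apply Algorithm 1 to each $g-t_j$, taking medians of $C\log R$ runs so that all estimates are accurate with probability at least $0.9$. For small $p_0$ this uses fewer than $p_0^{-a}$ calls. Let $\hat t$ be the least $t_j$ whose estimate is at least $(1-\delta)p_0$. Then $\hat t\le t^*+1$ and $p(\hat t+\mu)\ge(1-2\delta)p_0$.

Since $K\le R$, the $1/R$-neighbourhood of $\{g\le\hat t+\mu\}$ is contained in $\{g\le\hat t+\mu+1\}$. Isoperimetry, with the bound $(\log\Phi)'\ge1/2$ on $(-\infty,0]$, gives
$$p(\hat t+\mu+1)\ge(1-2\delta)e^{1/(2R)}p_0\ge p_0 .$$
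Hence $|\hat t+\mu/2-t^*|\le\mu/2+1$. Letting $\varepsilon\to0$ completes the proof. ∎

### 5.6 Proof of Theorem 3.5

*Upper bounds.* Let $\bar\kappa=\max(\kappa,1)$ and $t_0=\bar\kappa^{-1}\log(1/p)\le R^2/2$. Using (4) on $[0,t_0]$ and $p(t)\le1$ beyond $t_0$, we find
$$M_1(0)=\int_0^\infty\theta e^{-\theta t}p(t)\,\mathrm dt\le(t_0+1)e^{-\theta t_0}\le R^2p^{1/\bar\kappa}.$$
Thus $\nu_1(A)=p/M_1(0)\ge R^{-2}p_0^{1-1/\bar\kappa}$. By Lemma 2.1, we can estimate $M_1(0)$ directly, and $\nu_1(A)$ by an empirical frequency, each with relative error $\delta/3$ and probability $7/8$. This takes $(R/\delta)^Cp_0^{-(1-1/\bar\kappa)}$ calls, and the product of the two estimates is within $\delta p$ of $p$.

*Lower bound.* Fix $r_0,b_0>0$ such that
$$r_0+b_0<1,\qquad b_0<(\sqrt\kappa-1)r_0.\tag{16}$$
These conditions allow $b_0$ to be arbitrarily close to $1-\kappa^{-1/2}$. Set $r=r_0\beta$ and $b=b_0\beta$. With $\varphi_0$ and $w_u$ as in (13) and (14), define
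$$g_u^i=r^2/2-\varphi_0(w_u-i),\qquad i\in\{0,1\}.$$
The regularity computation of Section 5.4 holds almost everywhere for these $C^{1,1}$ functions, so they belong to $\mathcal G(K,1)$.

Let $\mathcal I(v)=-\log\mathbb P(w_u(Z)\ge v)$. Since $w_u$ is concave and marginals of log-concave functions are log-concave [Pré73], $\mathcal I$ is convex. We claim that for each fixed $x>-b_0$,
$$\mathcal I(x\beta)/\beta^2\to(x+b_0)^2/2.\tag{17}$$
For the upper bound, fix $\varepsilon>0$ and let $s=(x+b_0+\varepsilon)\beta$. Taking $u$ to be the first basis vector, the event $\{Z_1\in[s,s+1],\ \sum_{j\ge2}Z_j^2\le d\}$ implies $w_u(Z)\ge x\beta$ for large $\beta$, because $\beta^2/d\to0$. Its probability is $e^{-s^2/2+o(\beta^2)}$. For the lower bound, a Gaussian integral gives, for $s>0$,
$$\mathbb Ee^{sw_u(Z)}=e^{-sb/2}\Big(1+\frac{sb}d\Big)^{-d/2}\exp\Big(\frac{s^2}{2(1+sb/d)}\Big)\le\exp\Big(-sb+\frac{s^2}2+\frac{s^2b^2}{4d}\Big).$$
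Markov's inequality with $s=(x+b_0)\beta$ proves (17).

By convexity, (17) implies that the one-sided derivatives satisfy $\mathcal I'(v)=v+b+o(\beta)$, uniformly on $[0,r+1]$. The failure probability of $g_u^i$ is
$$p^i=e^{-\mathcal I(r+i)}=e^{-(r+b)^2/2+o(\beta^2)}.$$
It does not depend on $u$. For large $\beta$ we have $p^i\ge p_0$ by (16), and $p^0/p^1\to\infty$.

We now check the growth condition for $g_u^i$. If $t=(r^2-s^2)/2$ with $0<s\le r$, then
$$\log\frac{p(t)}{p}=\mathcal I(r+i)-\mathcal I(s+i)=(r-s)\Big(\frac{r+s}2+b+o(\beta)\Big)\le\kappa t$$
for large $\beta$, because (16) implies $b_0<(\kappa-1)r_0/2$. If $t\ge r^2/2$, then (16) gives
$$\log\frac{p(t)}p\le\frac{(r+b)^2}2+o(\beta^2)\le\frac{\kappa r^2}2\le\kappa t .$$
So both families satisfy (4).

Finally, $g_u^0$ and $g_u^1$ equal $r^2/2$, with zero gradient, on $\{w_u\le0\}$. Take a successful algorithm with budget $n$, and run it for at most $n$ calls on the constant $r^2/2$. By (15), for each $i$ its output lies in $[(1-\delta)p^i,(1+\delta)p^i]$ with probability at least $3/4-ne^{-b^2/2}$. These two intervals are disjoint for large $\beta$. Hence $n\ge\frac14e^{b^2/2}=\frac14p_0^{-b_0^2}$. Letting $b_0$ tend to $1-\kappa^{-1/2}$ completes the proof. ∎

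## References

[AHK+20] M. Arief, Z. Huang, G. K. S. Kumar, Y. Bai, S. He, W. Ding, H. Lam and D. Zhao. Deep probabilistic accelerated evaluation: a robust certifiable rare-event simulation methodology for black-box safety-critical systems. arXiv:2006.15722, 2020.

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

[BCGM22] L. Bernard, A. Cohen, A. Guyader and F. Malrieu. Recursive estimation of a failure probability for a Lipschitz function. *SMAI J. Comput. Math.* 8, 2022.

[BL76] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 1976.

[BLT13] Z. I. Botev, P. L'Ecuyer and B. Tuffin. Markov chain importance sampling with applications to rare event probability estimation. *Stat. Comput.* 23, 2013.

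[BMSW25] J. Beh, J. Morio, F. Simatos and S. Weissmann. Affine invariant interacting Langevin dynamics in Markov chain importance sampling for rare event estimation. arXiv:2506.20185, 2025.

[Bor75] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 1975.

[CCSW22] Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022. arXiv:2202.06386.

[CV18] B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. *SIAM J. Comput.* 47, 2018.

[Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.

[FYC23] J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.

[GLL22] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. *COLT*, 2022.

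[Ion08] E. L. Ionides. Truncated importance sampling. *J. Comput. Graph. Statist.* 17, 2008.

[LRSS26] M. Li, H. Reimann, T. Schorlepp and G. Stadler. Beyond exponential tilting: sharp asymptotics and improved importance sampling for rare events. arXiv:2610.27434, 2026.

[LST21] Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.

[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[Str65] V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 1965.

[VN26] R. Vence-Nogueira. The dimension-free query complexity of exact Gaussian tilting. arXiv:2612.35381, 2026.

[WKT26] Q. Wang, A. Katsevich and S. Tong. Geometry-informed importance sampling for rare events. arXiv:2610.27442, 2026.
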